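# A Sharp Constant for the Krylov Acceleration of the WaveHoltz Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the WaveHoltz iteration solves the wave equation over one period. We ask how much of this period a Krylov method can put to use. The answer involves a constant $\gamma\in[5/4,4/3]$, defined by the conformal map of a region traced by the filter transfer function. For every energy-stable, non-resonant problem or semi-discretization, $N/\gamma+O(\sqrt{N\log N})$ Krylov steps reproduce $N$ fixed-point steps to any fixed accuracy. We show that this gain is sharp for a point-like source in a constant-coefficient, non-trapping box with impedance and Neumann walls (two impedance ends in one dimension). There, at fixed error tolerance and as the frequency tends to infinity, the best Krylov approximation is faster than the fixed-point iteration by exactly the factor $\gamma$. Simple over-relaxation already gains the factor $5/4$.

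## 1. Introduction

Time-harmonic waves are described by the Helmholtz equation
$$\Delta u+\omega^2u=f,$$
whose discretizations are large and indefinite at high frequency. The WaveHoltz method of Appelö, Garcia and Runborg [1] works in the time domain instead. It solves the wave equation over one period $T=2\pi/\omega$, filters the solution in time, and takes the result as new initial data. In practice this fixed-point iteration is accelerated by a Krylov method.

For closed domains the benefit of acceleration is large. Estimates based on the mean eigenvalue spacing give $\omega^{2d}$ fixed-point iterations in $d$ dimensions, against $\omega^d$ conjugate gradient iterations [1]. Deflation reduces the count further [2].

Less is known for open problems. Convergence with impedance conditions in one dimension was proved in [3]. Runborg and Backman [4] proved convergence on $\mathbb R^d$, with an iteration bound of order $\omega^{2+}$. Rotem, Runborg and Appelö [5] proved convergence for stable semi-discretizations by showing that the filter transfer function maps the left half-plane into the unit disc. They observed roughly $O(\omega)$ iterations, with moderate savings from GMRES, and left the analysis of Krylov acceleration open. The lower bound in this literature is causality: $n$ iterations cannot carry information for more than $n$ periods ([1, Remark 5], [4, Remark 2]).

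In this paper we ask whether a Krylov method reaches the causal limit. For a point-like source in an open box, which includes the two-dimensional test problem of [5], it does not. At high frequency, $n$ fixed-point iterations are worth $n/2$ periods of wave propagation, and the best Krylov approximation is worth $\gamma n/2\le 2n/3$ periods. We determine the limiting error curves and the limiting GMRES residual. We also show that the gain $\gamma$ is available for every energy-stable discretization, diagonalizable or not. To our knowledge, the leading constant in the iteration count has not been determined before, with or without acceleration.

Conformal maps and Faber polynomials are classical tools for polynomial iterations [6, 7]. The approximation of $\zeta^N$ by polynomials of lower degree goes back to Newman and Rivlin [8], and was extended to certain complex regions by Cowal, Marshall and Pollock [9]. Limits on polynomial acceleration appear in Nevanlinna's work on waveform relaxation [10]. Lerman and Zhang [11] show that, for worst-case normal matrices, only a constant factor can be gained when the spectral region touches the unit circle smoothly. Our lower bound instead concerns one non-normal wave problem and one source, to which the polynomial may be adapted freely.

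Section 2 introduces the iteration and the model problem. Section 3 states and proves the results, and Section 4 works out two examples.

## 2. The WaveHoltz Iteration and Its Krylov Spaces

We use the complex-valued, first-order setting of [5]. Let $A$ be an operator on a Hilbert space $H$, and let $F\in H$. The Helmholtz and wave equations are
$$(A-i\omega)w^\star=F,\qquad w_t=Aw-Fe^{i\omega t}.$$
We make two assumptions.

**(A1)** (Energy stability.) $A$ generates a semigroup with $\|e^{tA}\|\le1$.

**(A2)** (Non-resonance.) $\pm i\omega$ are not in the spectrum of $A$.

For a matrix, (A1) means $\Re\langle Aw,w\rangle\le0$. A matrix $R\Lambda R^{-1}$ with $\Lambda$ diagonal and $\Re\Lambda\le0$ satisfies it in the norm $\|R^{-1}w\|_2$.

### 2.1. The Iteration

If $w(t)$ solves the wave equation with $w(0)=w_0$, the WaveHoltz operator is
$$\Pi w_0=\frac2T\int_0^T\Big(\cos\omega t-\frac14\Big)w(t)\,dt=\mathcal Sw_0+\pi_0 .$$
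As in [5], $\pi_0=(I-\mathcal S)w^\star$ and $\mathcal S=\hat\beta(A/\omega)$, where
$$\hat\beta(z)=\frac1\pi\int_0^{2\pi}\Big(\cos t-\frac14\Big)e^{zt}dt=\frac{3z^2-1}{4\pi z(z^2+1)}\,(e^{2\pi z}-1).$$
We allow a relaxation parameter $\nu>0$ and set
$$w_\nu^{(n+1)}=(1-\nu)w_\nu^{(n)}+\nu\,\Pi w_\nu^{(n)},\qquad w^{(0)}_\nu=0.$$
Then $w^\star-w_\nu^{(n)}=\mathcal S_\nu^nw^\star$ with $\mathcal S_\nu=I+\nu(\mathcal S-I)$. The standard iteration has $\nu=1$.

With $n$ wave solves one can form any element of the Krylov space
$$\mathcal V_n=\{q(\mathcal S)\pi_0:\deg q<n\}.$$
Such an element has error $p(\mathcal S)w^\star$ and residual $p(\mathcal S)\pi_0$, where $p(\zeta)=1-(1-\zeta)q(\zeta)$. The GMRES residual $r_n$ is the smallest $p(\mathcal S)\pi_0$ with $\deg p\le n$ and $p(1)=1$.

### 2.2. Time Kernels

Write
$$Jk=-\int_0^\infty k(t)e^{tA}F\,dt .$$
By Duhamel's formula, $\pi_0=Jk_1$ with a bounded $k_1$ supported in $[0,T]$. Applying $\mathcal S$ convolves the kernel with the filter. Hence
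$$q(\mathcal S)\pi_0=Jk_q,\qquad \int_0^\infty k_q(t)e^{\omega zt}dt=q(\hat\beta(z))\,\frac{1-\hat\beta(z)}{\omega(i-z)}.\tag{1}$$
The kernel $k_q$ is independent of $A$ and $F$, and is supported in $[0,(\deg q+1)T]$.

### 2.3. An Open Model Problem

Let $\Omega\subset\mathbb R^d$ be an open axis-parallel box containing the origin. Each face carries either the Neumann condition $\partial_nu=0$ or the impedance condition $u_t+\partial_nu=0$. At least one face of each opposite pair is an impedance face. If $d=1$, both ends are.

We take $A(u,v)=(v,\Delta u)$ with the energy norm $(\|\nabla u\|^2+\|v\|^2)^{1/2}$, where $u$ is taken modulo constants. The source is
$$F=(0,\ \omega^dg(\omega x)),$$
where $g$ is a radial Schwartz function whose Fourier transform has no zero in the closed unit ball. A Gaussian is an example. The semigroup is contractive and decays exponentially (see the Appendix). Thus (A1) and (A2) hold, and $w^\star=J(e^{-i\omega t})$.

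Follow the unit-speed billiard ray that leaves the origin in direction $e$ with energy one. At each reflection from an impedance face normal to the $j$-th axis, multiply its energy by $\big(\frac{1-|e_j|}{1+|e_j|}\big)^2$. Let $E(t)$ be the energy at time $t$, averaged over $e$, and put $E=1$ for $t\le0$. The function $E$ is nonincreasing and decays exponentially. Define
$$\mathcal E(t)=\left(\frac{\int_t^\infty E}{\int_0^\infty E}\right)^{1/2},\qquad t_*=\sup\{t:E(t)>0\}.$$
Note that $t_*=\infty$ when $d\ge2$.

## 3. Convergence Theory for the Accelerated Iteration

The values of $\hat\beta$ on the imaginary axis lie in a region considerably smaller than the unit disc. We have
$$\hat\beta(iy)=e^{i\pi(y-1)}b(y),\qquad b(y)=\frac{(1+3y^2)\sin\pi y}{2\pi y(1-y^2)}=\frac{1+3y^2}{2}\prod_{j\ge2}\Big(1-\frac{y^2}{j^2}\Big).\tag{2}$$
For $|y|\le1$ this traces the boundary of
$$K=\{\varrho e^{i\phi}:0\le\varrho\le\rho(\phi),\ |\phi|\le\pi\},\qquad\rho(\phi)=b(1-|\phi|/\pi).$$
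Let $\Phi$ map the exterior of $K$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. By symmetry $\Phi(1)=1$. The constant of this paper is
$$\gamma=\Phi'(1).$$
Lemma 1 shows that $5/4\le\gamma\le4/3$. A rough numerical estimate, not used below, is $\gamma\approx1.29$. We write $\|q\|_K=\max_K|q|$.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) There is a universal $c>0$ with the following property. For all integers $N\ge1$ and $n\ge N/\gamma$ there is a polynomial $p$, depending only on $n$ and $N$, with $\deg p\le n$, $p(1)=1$ and*
$$\|p(\mathcal S)-\mathcal S^N\|\le4N\exp\big(-c\,(n-N/\gamma)^2/N\big).$$

*(b) For each $\epsilon>0$ there are $C,c>0$, depending only on $\epsilon$, such that*
$$\int_{(\gamma+\epsilon)nT/2}^\infty|k_q(t)|\,dt\le C\omega^{-1}e^{-cn}\|q\|_K\qquad\text{whenever }\deg q\le n.$$

*(c) If $0<\nu\le5/4$, then $\|\mathcal S_\nu\|\le1$. If in addition $\dim H<\infty$, then $w_\nu^{(n)}\to w^\star$.*

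Part (b) says that, relative to $\|q\|_K$, a Krylov kernel is exponentially small after about $\gamma n/2$ periods. This alone does not bound the performance of GMRES, which might choose polynomials that are very large on $K$. The second theorem shows that this does not help in the model problem.

**Theorem 2.** *Consider the problem of Section 2.3. Let $\omega\to\infty$ and $nT/2\to t_0\in(0,\infty)$.*

*(a) For $0<\nu\le5/4$,*
$$\frac{\|w_\nu^{(n)}-w^\star\|}{\|w^\star\|}\to\mathcal E(\nu t_0).$$

*(b) The best Krylov approximation satisfies*
$$\min_{w\in\mathcal V_n}\frac{\|w-w^\star\|}{\|w^\star\|}\to\mathcal E(\gamma t_0).$$

*(c) If $\gamma t_0<t_*$, the GMRES residual satisfies*
$$\frac\omega\pi\,\frac{\|r_n\|}{\|w^\star\|}\to\left(\int_0^\infty E\,dt\int_0^{\gamma t_0}\frac{dt}{E}\right)^{-1/2}.$$
*If $\gamma t_0>t_*$, the limit is zero.*

For $\tau\in(0,1)$, let $N_\nu$ be the first $n$ for which $w_\nu^{(n)}$ has relative error at most $\tau$. Let $N_{\rm Kry}$ be the first $n$ for which some element of $\mathcal V_n$ does.

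**Corollary 1.** *For the problem of Section 2.3, fix $\tau$ and define $t_\tau$ by $\mathcal E(t_\tau)=\tau$. As $\omega\to\infty$,*
$$N_\nu\sim\frac{\omega t_\tau}{\pi\nu}\quad(0<\nu\le5/4),\qquad N_{\rm Kry}\sim\frac{\omega t_\tau}{\pi\gamma}.$$

*Proof.* The errors are nonincreasing in $n$, and $\mathcal E$ is continuous and strictly decreasing while positive. Apply Theorem 2 with $t_0$ on either side of $t_\tau/\nu$, respectively $t_\tau/\gamma$. ∎

Some consequences are worth recording.

- The ratio $N_1/N_{\rm Kry}$ tends to $\gamma$, whatever the dimension, the box, the source position and the tolerance.
- Over-relaxation with $\nu=5/4$ needs no inner products and no stored basis. Its iteration count is asymptotically within a factor $16/15$ of the optimum.
- Running the forced wave equation from rest until time $t$ leaves the error $e^{t(A-i\omega)}w^\star$, whose relative size tends to $\mathcal E(t)$ by Lemma 4. On these problems the best Krylov method therefore simulates $2/\gamma\ge3/2$ times as many periods as plain time marching.
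- The comparison is at fixed error tolerance. It does not cover counts based on a residual tolerance, or the limit $\tau\to0$ at fixed $\omega$.

The result carries over to sufficiently accurate semi-discretizations. We embed $H$ in $L^2(\Omega)^{d+1}$ by $(u,v)\mapsto(\nabla u,v)$.

**Corollary 2.** *For the problem of Section 2.3, let $A_h$, with $h=h(\omega)$, satisfy (A1) and (A2) on a finite-dimensional subspace of $L^2(\Omega)^{d+1}$. Suppose that $\|w_h^\star-w^\star\|=o(\|w^\star\|)$, and that $\|e^{tA_h}F_h-e^{tA}F\|=O(\omega^{-2})$ uniformly on bounded time intervals. Then Theorem 2(a), (b) and Corollary 1 hold for the semi-discrete iteration.*

*Proof.* By (1), Lemma 1 and Plancherel's theorem,
$$\|k_q\|_{L^2}\le C\omega^{-1/2}\|q\|_K.\tag{3}$$
The two problems have the same kernels, so for $\deg q=O(\omega)$,
$$\|q(\mathcal S_h)\pi_{0,h}-q(\mathcal S)\pi_0\|\le C\omega^{-5/2}\|q\|_K .$$
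The relaxed iterates have $\|q\|_K\le\nu n$, and $\|w^\star\|$ is bounded below by Lemma 4. This gives (a), and Theorem 1(a) then gives the upper bound in (b). For the lower bound we may assume $\gamma t_0<t_*$. By Lemma 5 the difference above is then at most $C\omega^{-1/2}\|q(\mathcal S)\pi_0\|$, uniformly in $q$. Hence the best discrete approximation is within $o(\|w^\star\|)$ of $\mathcal V_n$. ∎

This hypothesis asks for more resolution than the usual rule for controlling pollution errors.

### 3.1. Proof of Theorem 1

The proof uses Lemmas 1 and 2 of Section 3.3. The operator $p(\mathcal S)$ is the integral of $e^{tA}$ against a finite measure on $[0,\infty)$. By Sz.-Nagy's theorem [12], a contraction semigroup is the compression of a unitary group. The spectral theorem and Lemma 1 thus give
$$\|p(\mathcal S)\|\le\sup_{y\in\mathbb R}|p(\hat\beta(iy))|\le\|p\|_K.\tag{4}$$

*Part (a).* We may assume $n<N$. Let $\Psi=\Phi^{-1}$, and write $\Psi(e^{i\theta})=\rho(\phi)e^{i\phi}$ with $\phi=\phi(\theta)$. Then $\phi'(0)=1/\gamma$. For $0\le x\le1$ and $|\theta|\le\pi$, the Cauchy–Riemann equations and Lemma 1 give
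$$\log|\Psi(e^{x+i\theta})|=\log\rho(\phi(\theta))+x\phi'(\theta)+O(x^2)\le-c\theta^2+\frac x\gamma+Cx|\theta|+Cx^2\le\frac x\gamma+C_0x^2,$$
where we take $C_0\ge1$.

Expand $\zeta^N=\sum_{j\le N}c_jF_j(\zeta)$ in the Faber polynomials of $K$. Here $c_j$ is the coefficient of $\xi^j$ in $\Psi(\xi)^N$, so Cauchy's estimate gives
$$|c_j|\le\exp\big(-(j-N/\gamma)x+C_0Nx^2\big).$$
On a convex set, $\|F_j\|_K\le2$ [13]. Choose $x=(n-N/\gamma)/(2C_0N)$. Dropping the terms with $j>n$ then causes an error on $K$ of at most
$$2N\exp\big(-(n-N/\gamma)^2/(4C_0N)\big).$$
Adding a constant to restore $p(1)=1$ at most doubles this error. Now apply (4).

*Part (b).* There is an $x>0$ such that
$$|\Phi'(\hat\beta(z))\hat\beta'(z)|\le\pi(\gamma+\epsilon/2)\qquad\text{if }0\le\Re z\le x\text{ and }\hat\beta(z)\notin K.$$
Otherwise there would be violating points with $\Re z\to0$. They are bounded, because $\hat\beta\to0$ as $|\Im z|\to\infty$ in a vertical strip. A limit point $iy$ has $\hat\beta(iy)\in\partial K$, so $|y|\le1$ by Lemma 1. This contradicts Lemma 2.

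Suppose $\hat\beta(x+iy)\notin K$. Integrating horizontally from the last point where $\hat\beta\in K$ gives
$$\log|\Phi(\hat\beta(x+iy))|\le\pi(\gamma+\epsilon/2)x.$$
Outside $K$ we have the Bernstein–Walsh inequality $|q|\le\|q\|_K|\Phi|^n$. Plancherel's theorem applied to (1) on $\Re z=x$ therefore yields
$$\int_0^\infty|k_q(t)|^2e^{2\omega xt}dt\le C\omega^{-1}e^{2\pi n(\gamma+\epsilon/2)x}\|q\|_K^2 .$$
The Cauchy–Schwarz inequality gives the claim with $c=\pi\epsilon x/2$.

*Part (c).* By Lemma 1, $|1+\nu(\zeta-1)|<1$ on $K\setminus\{1\}$, so (4) gives $\|\mathcal S_\nu\|\le1$. By the maximum principle, $|1+\nu(\hat\beta(z)-1)|<1$ for $\Re z\le0$, $z\ne\pm i$. In finite dimensions, (A2) then shows that $\mathcal S_\nu$ has spectral radius less than one. ∎

### 3.2. Proof of Theorem 2

The proof uses Lemmas 4 and 5 of Section 3.4. Put $\hat g(y)=\int g(x)e^{-iyx_1}dx$, and scale $g$ so that $\hat g(1)=1$. Define
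$$s=\frac{d-1}2,\qquad c_d=\frac{|S^{d-1}|}{2(2\pi)^{d-1}},\qquad Z=c_d^{1/2}\omega^s,\qquad W\varphi=Z^{-1}J(\varphi e^{-i\omega t}).$$
Then $e^{t(A-i\omega)}w^\star=ZW1_{(t,\infty)}$. Lemma 4 states that $\|W\varphi\|^2\to\int_0^\infty E|\varphi|^2$. In particular $\|w^\star\|^2\sim Z^2\int_0^\infty E$.

*Part (a).* Let $\hat\beta_\nu=1+\nu(\hat\beta-1)$. On the imaginary axis $|\hat\beta_\nu|\le1$. Since $\hat\beta(i)=1$ and $\hat\beta'(i)=\pi$, we have $|\hat\beta_\nu(iy)-e^{i\pi\nu(y-1)}|\le C(y-1)^2$. Hence
$$|\hat\beta_\nu(iy)^j-e^{i\pi\nu j(y-1)}|\le\min\{2,\ Cj(y-1)^2\}.$$
By (1) and Plancherel's theorem, the squared $L^2$ distance between the kernel of $w_\nu^{(j)}$ and $e^{-i\omega t}1_{(0,\nu jT/2)}$ is at most
$$\frac1{2\pi\omega}\int_{\mathbb R}\frac{\min\{2,Cj(y-1)^2\}^2}{(y-1)^2}\,dy\le\frac{C\sqrt j}{\omega}.$$
Lemma 4(a) now gives, uniformly for $j=O(\omega)$,
$$Z^{-1}\mathcal S_\nu^jw^\star=W1_{(\nu jT/2,\infty)}+O(\omega^{-1/4}).\tag{5}$$
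It also shows that $t\mapsto W1_{(t,\infty)}$ is continuous, uniformly in $\omega$. Part (a) follows from Lemma 4(b).

*Part (b).* Take $N=\lfloor\gamma'n\rfloor$ with $\gamma'<\gamma$. By Theorem 1(a) and part (a), the upper limit is at most $\mathcal E(\gamma't_0)$. Let $\gamma'\to\gamma$.

For the lower bound we may assume $\gamma t_0<t_*$. The best approximation $w\in\mathcal V_n$ is an orthogonal projection of $w^\star$, so $\|w\|=O(Z)$. Fix a small $\eta>0$ and let $\varphi\in C_c^\infty(\gamma t_0+3\eta,\infty)$. Lemmas 4 and 5 give
$$\big\langle Z^{-1}e^{\eta(A-i\omega)}(w^\star-w),W\varphi\big\rangle\to\int E\bar\varphi,$$
since every limit $a$ in Lemma 5 vanishes on the support of $\varphi$. The semigroup is contractive, so
$$\liminf Z^{-1}\|w^\star-w\|\ge\sup_\varphi\frac{|\int E\bar\varphi|}{(\int E|\varphi|^2)^{1/2}}=\Big(\int_{\gamma t_0+3\eta}^\infty E\Big)^{1/2}.$$
Let $\eta\to0$.

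*Part (c).* Take $\varphi\in C_c^\infty(0,\gamma t_0)$ with $\int\varphi=1$, and put
$$P(\zeta)=\int\varphi(t)\,\zeta^{\lfloor2t/T\rfloor}dt,\qquad P(1)=1.$$
Summation by parts and (5) give
$$\frac{\omega}{\pi Z}P(\mathcal S)\pi_0=\int\frac{\varphi(t)-\varphi(t-T/2)}{T/2}\,Z^{-1}\mathcal S^{\lfloor2t/T\rfloor}w^\star dt=\int\varphi'(t)W1_{(t,\infty)}dt+o(1)=W\varphi+o(1).$$
The degree of $P$ is at most $\gamma'n$ for some $\gamma'<\gamma$. Theorem 1(a) replaces each of its monomials by a polynomial of degree at most $n$, with exponentially small error and the same value at $1$. Thus
$$\limsup\Big(\frac{\omega\|r_n\|}{\pi Z}\Big)^2\le\inf_\varphi\int E|\varphi|^2.$$
The infimum is $(\int_0^{\gamma t_0}E^{-1})^{-1}$ if $\gamma t_0<t_*$, and zero if $\gamma t_0>t_*$.

For the lower bound, let $\gamma t_0<t_*$. Pass to a subsequence along which $\omega\|r_n\|/(\pi Z)$ tends to its lower limit $\Lambda$. Write $r_n=p(\mathcal S)\pi_0$ and apply Lemma 5 to $q=\omega p/\pi$. The limit $a$ satisfies $\int a=1$, and $|\int Ea\bar\varphi|\le\Lambda(\int E|\varphi|^2)^{1/2}$ for all test functions $\varphi$. Therefore
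$$1\le\int E|a|^2\int_0^{\gamma t_0+3\eta}E^{-1}\le\Lambda^2\int_0^{\gamma t_0+3\eta}E^{-1}.$$
Letting $\eta\to0$ completes the proof. ∎

### 3.3. Supporting Lemmas for the Filter

**Lemma 1.** *The point $\hat\beta(iy)$ lies on $\partial K$ for $|y|\le1$ and in the interior of $K$ for $|y|>1$. The set $K$ is convex, $\rho(\phi)\le(3+\cos\phi)/4$, and*
$$\{|\zeta-\tfrac14|\le\tfrac34\}\subset K\subset\{|\zeta-\tfrac15|<\tfrac45\}\cup\{1\}.$$
*The map $\Psi$ is $C^2$ on $|\xi|\ge1$ with $\Psi'\ne0$, and is analytic across the unit circle away from $1$. Moreover, $5/4\le\gamma\le4/3$.*

*Proof.* For $0\le y\le1$ put $L=\log b$ and $Y=1+3y^2$. Differentiating the product in (2), and using $\sum_{j\ge2}2/(j^2-1)=3/2$, gives
$$L'=y(1-y^2)\Big(\frac9{2Y}+\Sigma\Big),\qquad\Sigma(y)=\sum_{j\ge2}\frac2{(j^2-1)(j^2-y^2)},\tag{6}$$
$$-L'''=\frac{108\,y(1-y^2)}{Y^3}+2\sum_{j\ge2}\Big(\frac1{(j-y)^3}-\frac1{(j+y)^3}\Big)\ge0.\tag{7}$$
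The function $\Sigma$ is positive and increasing, with $\Sigma(1)=\pi^2/6-11/8<0.27$. In particular $b$ increases from $1/2$ to $1$ on $[0,1]$.

For $0<\delta<1$,
$$b(1\pm\delta)=\frac{\sin\pi\delta}{\pi\delta}\Big(1+\frac{\delta^2}{2(1\pm\delta)(2\pm\delta)}\Big),$$
so $0<b(1+\delta)<b(1-\delta)$. For $y\ge2$ we have $|b(y)|\le13/(12\pi)<1/2$. With conjugation symmetry, this proves the first statement.

On $[0,\pi]$ let $\mu(\phi)=-\rho'/\rho=L'(y)/\pi$, where $y=1-\phi/\pi$. By (6) and (7), $L''$ decreases from $L''(0)<4.77$ to $L''(1)>-2.79$. Hence
$$|\mu'|=|L''|/\pi^2<\tfrac12.\tag{8}$$
The curvature of $\partial K$ has the sign of $1+\mu^2+\mu'$, so $K$ is convex.

Next regard $\rho$ as a function of $X=\cos\phi$. From (2) and (6),
$$\frac{d\rho}{dX}=\frac{9+2Y\Sigma}{4\pi^2}\in(0.22,\,0.29).$$
This derivative increases with $X$, so $\rho$ lies below its chord $(3+X)/4$. Consequently
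$$5\rho^2-2\rho X-3\le-3(1-\rho)^2,$$
which is the outer inclusion.

The inner disc has polar radius $(X+\sqrt{8+X^2})/4$. This function is convex and takes the values $1/2$, $1/\sqrt2$, $1$ at $X=-1,0,1$. The bounds $\rho\ge\frac12+0.22(1+X)$ and $\rho\ge1-0.29(1-X)$ place $\rho$ above its chords on $[-1,0]$ and $[0,1]$. This is the inner inclusion.

Since $b$ is even and $b'(1)=0$, the curve $\partial K$ is $C^{2,1}$, and analytic away from $1$. By the Kellogg–Warschawski theorem [14, Section 3.3], the conformal map of a $C^{2,\alpha}$ domain is $C^2$ up to the boundary, with nonvanishing derivative. Schwarz reflection gives the analytic continuation.

Finally, the maximum principle gives $(5\zeta-1)/4\le\Phi(\zeta)\le(4\zeta-1)/3$ for real $\zeta\ge1$. Differentiating at $\zeta=1$ bounds $\gamma$. ∎

The next lemma says that no frequency is carried farther by the Krylov space than the driving frequency.

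**Lemma 2.** *For $|y|\le1$ we have $|\Phi'(\hat\beta(iy))\hat\beta'(iy)|\le\pi\gamma$.*

*Proof.* The left side equals $\pi/\phi'(\theta)$. By symmetry it suffices to prove $\phi'(\theta)\ge\phi'(0)$ on $[0,\pi]$. Define
$$Q(\phi)=\frac{\frac12(1+\mu^2)+\mu'}{\rho^{1/2}(1+\mu^2)^{3/2}},$$
which is positive by (8).

*Step 1: $Q'\le0$.* Differentiation gives
$$\rho^{1/2}(1+\mu^2)^{3/2}Q'=\mu''+\frac{\mu(1+\mu^2)}4-\frac{3\mu\mu'^2}{1+\mu^2}\le\frac1{\pi^3}\Big(L'''+\frac{\pi^2+L'^2}4L'\Big).$$
By (6), $0\le L'\le\frac9{4\sqrt3}+\frac{0.54}{3\sqrt3}<\sqrt2$. It therefore suffices to show $-L'''\ge3L'$. Keeping only $j=2$ in the sum in (7), this follows from
$$(1-y^2)M(Y)\le\frac{48}{(4-y^2)^3},\qquad M(Y)=\frac{13.5}Y+0.81-\frac{108}{Y^3}.$$
The function $M$ increases on $[1,4]$, with $M(5/2)<0$, $M(3)<2$ and $M(4)<3$. So the left side is negative for $y^2\le1/2$, and at most $1$ on each of $1/2\le y^2\le2/3$ and $2/3\le y^2\le1$. The right side exceeds $1$ for $y^2\ge1/2$.

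*Step 2: a maximum principle.* The function
$$V(\xi)=\log\Big(\Psi'(\xi)\sqrt{\xi/\Psi(\xi)}\Big)$$
is analytic in $|\xi|>1$, including infinity, and real on the real axis. On the upper unit circle, $\Psi'=\phi'(1+i\mu)\Psi/\xi$. Hence
$$e^{\Re V}=\phi'\sqrt{\rho(1+\mu^2)},\qquad\Im V=\frac{\phi-\theta}2+\arctan\mu .$$
The Cauchy–Riemann equations give $\partial_{|\xi|}\Re V=Qe^{\Re V}-\frac12$ there.

The harmonic function $B=\partial_\theta\Re V$ is continuous on $|\xi|\ge1$, and vanishes on the real axis and at infinity. On the arc $0<\theta<\pi$ it satisfies
$$\partial_{|\xi|}B=e^{\Re V}(QB+Q'\phi').$$
A negative minimum of $B$ in the upper half of the exterior would be attained on this arc. There the left side would be nonnegative and the right side negative. Thus $B\ge0$, and
$$\phi'(\theta)\sqrt{\rho(1+\mu^2)}\ge\phi'(0).$$
Finally, by (8),
$$\big(\log\rho(1+\mu^2)\big)'=-\mu\Big(1-\frac{2\mu'}{1+\mu^2}\Big)\le0 .$$
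Hence $\rho(1+\mu^2)\le1$, and the lemma follows. ∎

### 3.4. Supporting Lemmas for the Box

Write $\tilde k(\sigma)=\int k(t)e^{i\sigma t}dt$, and let $D^s$ be the multiplier $(i\sigma)^s$. This is a one-sided derivative: $D^sk$ vanishes to the right of the support of $k$. Let $\|\cdot\|_s$ be the $H^s(\mathbb R)$ norm, and $X_\ell$ the closure of $C_c^\infty(0,\ell)$ in it. The weaker norm $|k|_*=\|k\|_{s-1/4}$ is compact on $X_\ell$.

For $k\in C_c^\infty(0,\ell)$, let $u$ solve $u_{tt}-\Delta u=k(-t)\delta(x)$ in the box, starting from rest at $t=-\ell$. Put $\mathcal Tk=(u,u_t)|_{t=0}$. Then
$$\mathcal T(k(\cdot-t))=e^{tA}\mathcal Tk,\qquad t\ge0.\tag{9}$$
Let $u_0$ be the corresponding solution on $\mathbb R^d$. Its data at $t=0$ are
$$\mathcal T_0k=\int k(t)\Big(\frac{\sin t|\nabla|}{|\nabla|}\delta,\ \cos(t|\nabla|)\delta\Big)dt,\qquad\|\mathcal T_0k\|^2=c_d\|D^sk\|_{L^2}^2.\tag{10}$$
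The norm identity on $\mathbb R^d$ is Plancherel's theorem. We use (10) for all Schwartz functions $k$.

**Lemma 3.** *The map $\mathcal T$ is bounded on $X_\ell$, and the form*
$$\langle\mathcal Tk,\mathcal Tk'\rangle-c_d\int_{\mathbb R}E\,D^sk\,\overline{D^sk'}\,dt$$
*is compact on $X_\ell$. If $\ell<t_*$, then $\|k\|_s\le C_\ell\|\mathcal Tk\|$ on $X_\ell$.*

*Proof.* For $d=1$ we have $u=u_0$ and $\partial_tu_0=\frac12k(|x|-t)$. Thus $\|\mathcal Tk\|^2=\int E|k|^2$, and the lemma follows. For $d\ge2$ we use the method of images.

*Step 1: the free wave.* With $r=|x|$, we have $u_0=\frac1{2\pi}\int\tilde k(\sigma)e^{i\sigma t}G_\sigma(r)\,d\sigma$, where $G_\sigma$ is the outgoing fundamental solution. The Hankel asymptotics give
$$G_\sigma(r)=\tfrac12(2\pi r)^{-s}(i\sigma)^{s-1}e^{-i\sigma r}\big(1+O(|\sigma|^{-1})\big),$$
together with the corresponding formula for $\partial_rG_\sigma$. At $\sigma=0$ the singularity is at worst logarithmic. By the Cauchy–Schwarz inequality,
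$$u_0=O(|k|_*),\qquad\partial_tu_0=\tfrac12(2\pi r)^{-s}(D^sk)(r-t)+O(|k|_*),\qquad\partial_ru_0=-\partial_tu_0+O(|k|_*),\tag{11}$$
uniformly in $t$ and locally uniformly in $r>0$.

*Step 2: images.* Tile $\mathbb R^d$ with reflected copies $\Omega_m=\iota_m(\Omega)$, $m\in\mathbb Z^d$, where $\iota_0$ is the identity. Let $n_j(m)$ count the images of impedance faces normal to the $j$-th axis between $\Omega$ and $\Omega_m$. Set
$$R_m(x)=\prod_j\Big(\frac{|x_j|-|x|}{|x_j|+|x|}\Big)^{n_j(m)},\qquad U(t,x)=\sum_m(R_mu_0)(t,\iota_mx).$$
Each $R_m$ is smooth near $\overline{\Omega_m}$. For $t\le0$, the number of nonzero terms is bounded in terms of $\ell$.

Since $R_m$ is homogeneous of degree zero and $u_0$ is radial, $(\partial_t^2-\Delta)(R_mu_0)=-u_0\Delta R_m=O(|k|_*)$ on $\Omega_m$ for $m\ne0$.

On a given face of $\Omega$, the terms pair up into neighbors $m,m'$ that share an image of that face. Let $m$ be the one nearer the origin. For a Neumann face $R_{m'}=R_m$, and the normal derivatives cancel exactly. For an impedance face, put $\lambda=|x_j|/|x|$ on the shared wall. By (11), applying $\partial_t+\partial_n$ to the pair gives
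$$\big((1-\lambda)R_m+(1+\lambda)R_{m'}\big)\partial_tu_0+O(|k|_*)=O(|k|_*).$$

Thus $z=u-U$ has zero initial data, an interior source $f_1$ and impedance data $f_2$, both $O(|k|_*)$. With $\Gamma_I$ the union of the impedance faces, the energy identity gives
$$\frac12\frac d{dt}\|(z,z_t)\|^2=\Re\int_\Omega f_1\bar z_t+\Re\int_{\Gamma_I}(f_2-z_t)\bar z_t\le\|f_1\|\,\|z_t\|+\frac14\|f_2\|^2_{L^2(\Gamma_I)}.$$
Therefore $\mathcal Tk=(U,U_t)|_{t=0}+O(|k|_*)$ in $H$.

*Step 3: the form.* Terms containing an $O(|k|_*)$ factor are compact. By (11), the diagonal term with index $m\ne0$ is, up to such terms,
$$\frac12\int_{\Omega_m}(2\pi r)^{-2s}R_m^2\,D^sk(r)\,\overline{D^sk'(r)}\,dx .$$
The diagonal term with $m=0$ is the free form (10) minus its part outside $\Omega$, to which (11) also applies. The ray in direction $e$ has energy $R_m(te)^2$ when $te\in\Omega_m$. In polar coordinates the diagonal terms therefore sum to $c_d\int E\,D^sk\,\overline{D^sk'}$, modulo a compact form.

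Consider a cross term $m\ne m'$, where we may take $m\ne0$. Let $x_m=\iota_m^{-1}(0)$, which lies outside $\overline\Omega$. Remove from $\Omega$ the double cone with vertex $x_m$ and aperture $\epsilon$ about the line through $x_m$ and $x_{m'}$. By (11), the energy of the $m$-th wave in the cone is $O(\epsilon^{d-1})\|k\|_s^2$. So the cone contributes a form of norm $O(\epsilon^s)$.

Outside the cone, the gradients of $|x-x_m|$ and $|x-x_{m'}|$ are uniformly independent. By the coarea formula, the leading part of the form there is
$$\iint B_\epsilon(r,r')\,D^sk(r)\,\overline{D^sk'(r')}\,dr\,dr',$$
with $B_\epsilon$ bounded and compactly supported. This is a Hilbert–Schmidt form in $D^sk$ and $D^sk'$. Letting $\epsilon\to0$ shows that the cross term is compact.

*Step 4: the lower bound.* Choose $\ell<\ell'<t_*$. For $k\in X_{\ell'}$,
$$\int E|D^sk|^2\ge E(\ell')\|D^sk\|_{L^2}^2\ge c\|k\|_s^2-C|k|_*^2 .$$
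Thus $\mathcal T^*\mathcal T$ is coercive modulo a compact operator. Hence $\mathcal T$ has closed range and finite-dimensional kernel on both $X_\ell$ and $X_{\ell'}$.

Suppose $\mathcal Tk=0$ for some nonzero $k\in X_\ell$. By (9), all translates $k(\cdot-t)$ with $0\le t\le\ell'-\ell$ lie in the kernel on $X_{\ell'}$. They are linearly independent, which is a contradiction. So $\mathcal T$ is injective on $X_\ell$, and therefore bounded below. ∎

**Lemma 4.** *(a) For $k\in L^2(0,\ell)$ and $\omega\ge1$, $\|Jk\|\le C_\ell\,\omega^s\|k\|_{L^2}$.*

*(b) For bounded measurable $\varphi_1,\varphi_2$ on $(0,\infty)$, $\langle W\varphi_1,W\varphi_2\rangle\to\int_0^\infty E\varphi_1\bar\varphi_2$ as $\omega\to\infty$.*

*Proof.* Define the even function $\psi_\omega$ by $\tilde\psi_\omega(\sigma)=\hat g(\sigma/\omega)$. Then $F=\mathcal T_0\psi_\omega$ in $\Omega$. Fix $\eta>0$ with $3\eta<\operatorname{dist}(0,\partial\Omega)$. Let $\psi$ be $\psi_\omega$ times a fixed cutoff in $C_c^\infty(-\eta,\eta)$ that equals one near zero. Then $\psi-\psi_\omega=O(\omega^{-\infty})$ in every Schwartz seminorm.

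By finite speed of propagation, $e^{tA}\mathcal T_0\psi=\mathcal T_0(\psi(\cdot-t))$ for $0\le t\le\eta$. So for $k$ supported in $[0,\eta]$,
$$Jk=-\mathcal T_0(k*\psi)+O(\omega^{-\infty})\|k\|_{L^2}.$$
Since $|\sigma|^s|\tilde\psi(\sigma)|\le C\omega^s$, (10) gives (a) in this case. The general case follows by splitting $(0,\ell)$ into short intervals and using (A1).

The same identity and (9) give, for $k\in L^2(0,\ell)$,
$$e^{\eta A}Jk=-\mathcal T\big(k*\psi(\cdot-\eta)\big)+O(\omega^{-\infty})\|k\|_{L^2}.\tag{12}$$
Let $\varphi\in C_c^\infty(0,\infty)$. Take $\eta$ smaller than the left end of its support, and apply (12) to the left translate of $\varphi e^{-i\omega t}$ by $\eta$. The transform $\tilde\varphi(\sigma-\omega)$ concentrates at $\sigma=\omega$, and $\hat g(1)=1$. Hence
$$ZW\varphi=-\mathcal T(\varphi e^{-i\omega t})+o(\omega^s),\qquad(i\omega)^{-s}e^{i\omega t}D^s(\varphi e^{-i\omega t})\to\varphi\ \text{ in }L^2.\tag{13}$$
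Moreover $\omega^{-s}\varphi e^{-i\omega t}$ tends to zero weakly in $H^s$, so the compact form of Lemma 3 vanishes in the limit. This proves (b) for test functions.

By (a), the limit extends to $L^2(0,\ell)$. It extends to bounded functions because
$$\|W(\varphi1_{(\ell,\infty)})\|\le C\|\varphi\|_\infty\sum_{j\ge0}\|e^{(\ell+j)A}\|,$$
which tends to zero as $\ell\to\infty$, uniformly in $\omega$. ∎

**Lemma 5.** *Let $nT/2\to t_0>0$ with $\gamma t_0<t_*$, and fix a sufficiently small $\eta>0$. For large $\omega$ and all $q$ with $\deg q\le n$,*
$$\|q\|_K\le C\omega^2\|q(\mathcal S)\pi_0\|.$$
*Suppose $q=q_\omega$ satisfies $\|q(\mathcal S)\pi_0\|=O(Z)$. Then every sequence $\omega\to\infty$ has a subsequence along which, for some $a\in L^2(0,\gamma t_0+3\eta)$ and all $\varphi\in C_c^\infty(0,\infty)$,*
$$\frac{\pi q(1)}\omega\to\int a,\qquad\big\langle Z^{-1}e^{\eta(A-i\omega)}q(\mathcal S)\pi_0,W\varphi\big\rangle\to\int Ea\bar\varphi.$$

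*Proof.* The Bernstein–Walsh inequality and Cauchy's estimate on discs of radius $1/n$ give $\|q'\|_K\le Cn\|q\|_K$. Hence $|q(\hat\beta(iy))|\ge\|q\|_K/2$ on a subinterval of $[-1,1]$ of length $c/n$. On $[-1,1]$ the function $\hat g$ has no zero, and $1-\hat\beta(iy)$ has only the simple zeros $y=\pm1$. By (1),
$$\|k_q*\psi_\omega\|_s^2\ge c\,\omega^{2s-1}\int_{-1}^1|y|^{2s}(1+y)^2|q(\hat\beta(iy))|^2dy\ge c\,\omega^{2s-1}n^{-2s-3}\|q\|_K^2\ge c\,\omega^{-4}\|q\|_K^2 .$$

Let $\ell=\gamma t_0+3\eta<t_*$, and put
$$\kappa=e^{-i\omega\eta}\,\big(k_q1_{[0,\gamma t_0+\eta]}\big)*\psi(\cdot-\eta)\in C_c^\infty(0,\ell).$$
By Theorem 1(b), the discarded part of $k_q$ has $L^1$ norm $O(\omega^{-\infty})\|q\|_K$. Together with (3) and (12), this gives
$$\|\kappa\|_s\ge c\,\omega^{-2}\|q\|_K,\qquad e^{\eta(A-i\omega)}q(\mathcal S)\pi_0=-\mathcal T\kappa+O(\omega^{-\infty})\|q\|_K.\tag{14}$$
By Lemma 3, $\|\kappa\|_s\le C\|\mathcal T\kappa\|$. The error term in (14) can be absorbed, so $\|\kappa\|_s\le C\|q(\mathcal S)\pi_0\|$. This proves the first statement.

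Now suppose $\|q(\mathcal S)\pi_0\|=O(Z)$. Then $a_\omega=(i\omega)^{-s}e^{i\omega t}D^s\kappa$ is bounded in $L^2(\mathbb R)$, and a subsequence converges weakly to some $a$. For $\chi\in C_c^\infty(\mathbb R)$,
$$\int(e^{i\omega t}\kappa-a_\omega)\bar\chi\,dt=\frac1{2\pi}\int\tilde\kappa(\sigma)\Big(1-\frac{(i\sigma)^s}{(i\omega)^s}\Big)\overline{\tilde\chi(\sigma-\omega)}\,d\sigma=O(\omega^{-s-1})\|\kappa\|_s\to0 .$$
Thus $e^{i\omega t}\kappa\to a$ as distributions. It follows that $a$ is supported in $[0,\ell]$. By (1) and $\hat\beta'(i)=\pi$,
$$\int a=\lim\tilde\kappa(\omega)=\lim\pi q(1)/\omega .$$
The last limit in the lemma follows from (13), (14) and Lemma 3. The compact form drops out because $\omega^{-s}\kappa$ is bounded in $H^s$, while $\omega^{-s}\varphi e^{-i\omega t}$ tends to zero weakly. ∎

## 4. Examples

The examples below evaluate the limits of Section 3. We have not carried out new numerical experiments.

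### 4.1. An Example in One Dimension

Let $\Omega=(-1,1)$, with impedance conditions at both ends and the source at the center. Then $E=1$ for $t<1$ and $E=0$ afterwards, so $t_\tau=1-\tau^2$. Corollary 1 gives
$$N_1\sim(1-\tau^2)\frac\omega\pi,\qquad N_{\rm Kry}\sim(1-\tau^2)\frac\omega{\pi\gamma}.$$
The scaled GMRES residual tends to $(\gamma t_0)^{-1/2}$ for $\gamma t_0<1$, and to zero for $\gamma t_0>1$. It thus drops abruptly at $n\approx\omega/(\pi\gamma)$, although causality would allow this at $n\approx\omega/(2\pi)$.

The one-dimensional experiments in [5] have a Neumann end and a different right-hand side, so Theorem 2 does not apply to them. The gains reported there, from about $4/3$ to $3$, are consistent with Theorem 1.

### 4.2. An Example in Two Dimensions

The two-dimensional problem in [5] has a Gaussian source in a square of side $2$, with two adjacent Neumann sides and two impedance sides. After a translation it has the form of Section 2.3.

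A ray with direction $e$ meets the $j$-th impedance side $t|e_j|/4+O(1)$ times before time $t$. Each reflection multiplies its energy by $\exp(-4\operatorname{artanh}|e_j|)$, so its decay rate is $\sum_j|e_j|\operatorname{artanh}|e_j|$. Since $x\operatorname{artanh}x$ is convex in $x^2$, the diagonal rays decay most slowly, at the rate $\sqrt2\log(1+\sqrt2)$. Laplace's method and Corollary 1 give
$$\lim_{\tau\to0}\lim_{\omega\to\infty}\frac{N_1}{\omega|\log\tau|}=\frac{\sqrt2}{\pi\log(1+\sqrt2)}\approx0.51.$$
Over-relaxation with $\nu=5/4$ lowers this constant to about $0.41$. No method that takes its iterates from $\mathcal V_n$ can lower it below $0.38$.

## 5. Conclusions

We identified a constant $\gamma\in[5/4,4/3]$, determined by the WaveHoltz filter alone, by which Krylov acceleration asymptotically shortens the iteration for every energy-stable, non-resonant problem. For a point-like source in an open box, at fixed error tolerance and high frequency, we proved that this is exactly the gain. Over-relaxation captures nearly all of it.

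The lower bound is proved for constant coefficients, boxes and the standard one-period filter. The geometry enters only through Lemma 3 and the decay of the semigroup, so an extension to other non-trapping domains reduces to those two statements. Filters over several periods, and semi-discretizations at the usual resolution, remain to be treated.

## Appendix. Energy Decay in the Box

We recall the classical multiplier argument of Morawetz; see [15]. Even reflection across the Neumann faces reduces the problem to a box whose whole boundary $\Gamma$ has the impedance condition. It suffices to consider real data in the domain of $A$. Such solutions are $H^2$ in space, as one sees by treating one face at a time and reflecting evenly across the adjacent faces.

The quantity $\int_\Omega u_t+\int_\Gamma u$ is conserved, and we add a constant to $u$ to make it zero. Poincaré's inequality then gives $\|u\|_{H^1}\le C\|w\|$, where $w=(u,u_t)$. Put
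$$\mathcal M=\int_\Omega u_t\big(2x\cdot\nabla u+(d-1)u\big)+\frac{d-1}2\int_\Gamma u^2,\qquad|\mathcal M|\le C\|w\|^2.$$
Since $x\cdot n\ge c>0$ on $\Gamma$, integration by parts gives
$$\mathcal M'=-\|w\|^2+\int_\Gamma\Big((x\cdot n)(u_t^2-|\nabla u|^2)-2u_t\,x\cdot\nabla u\Big)\le-\|w\|^2+C\int_\Gamma u_t^2 .$$
We also have $\frac d{dt}\|w\|^2=-2\int_\Gamma u_t^2$. Hence
$$t\|w(t)\|^2\le\int_0^t\|w\|^2\le C\|w(0)\|^2 .$$
Thus $\|e^{tA}\|<1$ for large $t$, and the semigroup decays exponentially.
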